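# Optimal conversion from separate decoding to joint decoding for classical-quantum multiple access channels with erasures and lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi and Cai converted separate decoders for the messages of a classical-quantum multiple access channel into one joint decoder without changing the rates. We determine how far this conversion extends to decoding with erasures and to zero-error list decoding, in the worst case over all channels with $K\ge2$ senders, finite alphabets and finite-dimensional outputs. When undetected errors are forbidden, Sender $i$ can keep a fraction $r_i$ of its rate on every channel if and only if $r_1+\dots+r_K\le1$. For zero-error decoding with lists of subexponential size, the condition is $r_i+r_j\le1$ for all $i\ne j$. Thus the worst-case loss factors are exactly $K$ and $2$, whereas classical channels have no loss. We also construct full-rank channels on which, for a suitable finite undetected-error exponent, separate decoding gives all senders positive rates and joint decoding does not. For lists, we compute both capacity regions of a family of pure-state channels. They differ already for a qutrit output.

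**Index Terms.** Classical-quantum channel, multiple access channel, separate decoding, joint decoding, undetected error, list decoding, gentle operator lemma

## I. Introduction

The receiver of a multiple access channel (MAC) has to extract several messages from one output. For a classical output, it is enough to design one decoder for each message, because all decoders can read the same data. For a quantum output, the decoders are measurements, and they may be incompatible. Winter [2] overcame this difficulty for the classical-quantum MAC (c-q MAC) with the gentle operator lemma [3], [4], by which a measurement with an almost certain outcome hardly changes the state.

Hayashi and Cai [1] made this step a method of code construction. They introduced *separate decoding*, in which each message has its own POVM and no compatibility is required. They built a universal code of this kind and converted it into a code with *joint decoding*. The conversion shows that the two capacity regions coincide [1, Section III-C], and their conclusions propose it as a tool for other multi-user problems. For the ordinary error probability the conversion is indeed cheap. Quantum union bounds [5], [6] show that the error grows only by a constant factor. The same follows from the pretty good measurement [7], which Lin and de Wolf [8] used to decode almost all bits of a random access code at once.

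Two standard extensions of ordinary decoding are decoding with erasures and list decoding [9]. In the first, the receiver may decline to decide, and a wrong decision must be very unlikely or impossible [10], [11]. In the second, the receiver outputs a short list, which in the zero-error version must always contain the message [12]. For single-sender channels with pure outputs, Takeoka, Krovi and Guha [13] studied the first criterion, and Dalai, Girardi and Lami [14] studied the second. For a classical MAC, separate and joint decoding are equivalent under both criteria. The gentle operator lemma settles neither quantum case. A small disturbance can turn an erasure into a wrong decision, and the outcome of a list decoder need not be almost certain.

This paper shows that the equivalence fails for both criteria at the level of capacity regions, and it finds the exact worst-case loss. The converse bounds allow new encoders, arbitrary collective measurements and full knowledge of the channel. Hence they also apply to universal codes.

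For erasures, we start from separate decoders with no undetected error. A joint decoder can then protect a message either by time sharing or by a hash check. We prove that, apart from boundary points, nothing beyond these two methods holds for all channels (Theorem 1). In particular, the loss factor is $K$ when undetected errors remain forbidden. The effect does not rely on exact zeros, since it also occurs for full-rank channels at a finite exponent (Theorem 2).

For zero-error lists, time sharing again loses a factor $K$, but it is not optimal when $K\ge3$. We give a conversion that keeps half of every rate, for any number of senders and arbitrary mixed outputs. A channel that emits two identical particles shows that one half is optimal (Theorems 3 and 5).

Related obstructions are known in other problems. Mosonyi, Szilágyi and Weiner [15] showed that quantum tests against two alternatives cannot always be merged without a loss in the error exponent. M. Cai and Deppe [16] showed that the decoding order matters when a sender is adversarial. Here all senders are honest. To our knowledge, no gap between the capacity regions of separate and joint decoding was known in this setting. The work closest to our list results is [14]. We use its converse argument, and we extend its diagonal dominance construction from vectors to subspaces that may intersect.

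Sections II and III state the results for erasures and for lists. Section IV presents the two extremal examples. Section V analyzes the first example, and Section VI derives the results for erasures. Section VII prepares two lemmas for lists. Section VIII analyzes the second example, and Section IX constructs the conversion for lists. Section X concludes. Appendix A gives a complementary lower bound for the ordinary error probability.

## II. Decoding with erasures

### A. Formulation

Logarithms are natural. We write $[k]:=\{1,\dots,k\}$ and $[x]_+:=\max(x,0)$, and we use the conventions $\infty\cdot0=0$ and $0^0=1$. The symbol $\|\cdot\|$ denotes the operator norm.

A c-q MAC with $K\ge2$ senders assigns a state $W_x$ on a finite-dimensional space $\mathcal H_Y$ to each $x=(x_1,\dots,x_K)$, where $x_i$ belongs to a finite set $\mathcal X_i$. The $n$-fold memoryless channel is denoted by $W^{(n)}$. Sender $i$ uses an encoder $\psi_i:[M_i]\to\mathcal X_i^n$. The messages are independent and uniform, and $m=(m_1,\dots,m_K)$ produces the state $W^{(n)}_{\psi(m)}$. A sequence of codes has the rate vector $R$ when $\frac1n\log M_i\to R_i$ for all $i$.

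A *cover* is a family $\mathcal S$ of nonempty subsets of $[K]$ whose union is $[K]$. A decoder for $\mathcal S$ consists of one POVM for each $S\in\mathcal S$. Its outcome is $(\hat m_i)_{i\in S}$ with $\hat m_i\in[M_i]\cup\{?\}$, where $?$ is an erasure. The *total error* is the event that $\hat m_i\ne m_i$ for some $i\in S$. The *undetected error* of Sender $i$ is the event $\hat m_i\notin\{m_i,?\}$.

A pair $(R,E)\in[0,\infty)^K\times[0,\infty]^K$ is *$\mathcal S$-achievable* when a sequence of codes with rate vector $R$ has the following properties for every $S\in\mathcal S$.

- The total error probability tends to zero.
- For each $i\in S$, the undetected error probability is at most $e^{-nE_i+o(n)}$. When $E_i=\infty$, it must be zero for all large $n$.

The cover by singletons gives *separate* achievability, and the cover $\{[K]\}$ gives *joint* achievability. If all $W_x$ commute, the cover is irrelevant, because the receiver can measure in a common eigenbasis and then simulate every POVM.

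For a distribution $\lambda$ on $\mathcal S$, we put
$$\alpha_i(\lambda):=\sum_{S\ni i}\lambda(S). \tag{1}$$

### B. Conversion of codes with no undetected error

**Theorem 1.** Fix a cover $\mathcal S$, rate vectors $R,R'\in[0,\infty)^K$, and $E'\in[0,\infty]^K$.

(i) Assume that there is a distribution $\lambda$ on $\mathcal S$ such that every $i$ with $R_i'>0$ satisfies
$$R_i'<\alpha_i(\lambda)R_i\qquad\text{or}\qquad R_i'+E_i'<R_i. \tag{2}$$
Then $(R',E')$ is jointly achievable on every c-q MAC on which $(R,\infty)$ is $\mathcal S$-achievable.

(ii) Assume that all $R_i$ are positive and that no such $\lambda$ exists even when both signs in (2) are replaced by $\le$. Then there are a c-q MAC and a number $u>0$ such that $(uR,\infty)$ is $\mathcal S$-achievable and $(uR',uE')$ is not jointly achievable.

The first alternative in (2) is time sharing. The second is a hash check, which pays one nat of rate for each nat of exponent. For example, let $\mathcal S$ consist of all sets of size $K-1$, so that $\sum_i\alpha_i(\lambda)=K-1$. Part (ii) gives rates at which any $K-1$ messages can be read together with no undetected error, although no code allows this for all $K$.

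Let $\mathcal E_{\rm sep}$ and $\mathcal E_{\rm jnt}$ be the closures of the sets of $R$ for which $(R,\infty)$ is separately and jointly achievable, respectively. For $r\in[0,1]^K$ and a region $\mathcal R$, put $r\circ\mathcal R:=\{(r_iR_i)_i\mid R\in\mathcal R\}$.

**Corollary 1.** The inclusion $r\circ\mathcal E_{\rm sep}\subset\mathcal E_{\rm jnt}$ holds for every $K$-sender c-q MAC if and only if $\sum_ir_i\le1$.

### C. Finite exponents

Time sharing reduces a finite exponent as well as the rate. When both kinds of decoding must attain the same finite exponent, no positive fraction of all the rates is guaranteed.

**Theorem 2.** For every $K\ge2$ and $0<\varepsilon<1-1/K$, there are a finite number $E_0$ and a c-q MAC with full-rank output states and input alphabets of a common size $q\ge2$ such that the following holds for $E=(E_0,\dots,E_0)$. The pair $(R,E)$ is separately achievable with $R_i=(1-1/K-\varepsilon)\log q$ for all $i$. No pair $(R',E)$ with all $R_i'>0$ is jointly achievable.

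## III. Zero-error list decoding

A *separate list decoder* of size $\ell_n$ consists of one POVM for each sender. The outcome of the $i$-th POVM is a subset of $[M_i]$ with at most $\ell_n$ elements, and for every $m$ it contains $m_i$ with probability one. A *joint list decoder* is a single POVM whose outcome is a set of at most $\ell_n$ message tuples and contains $m$ with probability one.

Let $\mathcal L_{\rm sep}$ and $\mathcal L_{\rm jnt}$ be the closures of the sets of rate vectors attained with these decoders and $\ell_n=e^{o(n)}$. Both regions are convex by time sharing, and both are closed under decreasing a rate. They coincide when all $W_x$ commute.

**Theorem 3.** Let $r\in[0,1]^K$. The inclusion $r\circ\mathcal L_{\rm sep}\subset\mathcal L_{\rm jnt}$ holds for every $K$-sender c-q MAC if and only if $r_i+r_j\le1$ for all $i\ne j$. In particular,
$$\tfrac12\mathcal L_{\rm sep}\subset\mathcal L_{\rm jnt}\subset\mathcal L_{\rm sep}, \tag{3}$$
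and the constant $1/2$ is optimal for every $K\ge2$.

Like the conversion in [1], our construction for (3) uses only the given separate code and needs no further knowledge of the channel. It adds an outer code at each sender.

## IV. Examples

### A. A channel with incompatible error checks

Fix a cover $\mathcal S$ and $0<\delta<1/8$. In the *flag space* $\mathbb C^{|\mathcal S|}$, choose a unit vector $|\phi\rangle$ and a basis of unit vectors $\{|f_S\rangle\}_{S\in\mathcal S}$ with $|\langle f_S|\phi\rangle|^2\ge1-\delta$. This is possible because every neighborhood of $|\phi\rangle$ spans the space. Let $\{|v_S\rangle\}$ be the normalized dual basis, so that $\langle f_{S'}|v_S\rangle=0$ for $S'\ne S$.

Next, choose alphabet sizes $q_i\ge2$ and $D\in[\log2,\infty]$. Put $L_i:=\log q_i$ and $\tau:=e^{-D}$. Let $N_S(y|x)$ be the following classical channel on $\prod_i[q_i]$. Independently for each $i$, it replaces $x_i$ by a uniform symbol, with probability $\tau$ if $i\in S$ and with probability $1/2$ if $i\notin S$. We define
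$$V_x:=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\sum_yN_S(y|x)\,|y\rangle\langle y|\otimes|v_S\rangle\langle v_S|, \tag{4}$$
$$W_x:=(1-\delta)\,|x\rangle\langle x|\otimes|\phi\rangle\langle\phi|+\delta V_x. \tag{5}$$
The states $W_x$ have full rank when $D<\infty$.

The flag passes the test $|f_S\rangle\langle f_S|$ with high probability. A pass excludes every noise pattern other than $N_S$, so it protects the symbols of the senders in $S$. The next theorem shows that, for large alphabets and small $\delta$, choosing one such test for each letter is nearly optimal among all measurements.

**Theorem 4.** The channel (5) has the following properties.

(i) Assume that $R_i+3<(1-4\delta)L_i$ for all $i$. There is one sequence of encoders with rate vector $R$ such that, for every distribution $\lambda$ on $\mathcal S$, a sequence of joint decoders achieves $(R,E)$ with
$$E_i=(1-2\delta)L_i-R_i-3+D\Big[\alpha_i(\lambda)-2\delta-\frac{R_i+1}{L_i}\Big]_+. \tag{6}$$

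(ii) If $(R,E)$ is jointly achievable, there is a distribution $\lambda$ on $\mathcal S$ such that every $i$ with $R_i>0$ satisfies
$$E_i\le L_i-R_i+c_0+D\Big[\alpha_i(\lambda)-\frac{R_i-2}{L_i}\Big]_+. \tag{7}$$
The finite constant $c_0$ does not depend on $q_1,\dots,q_K$, $D$, $R$ or $E$.

### B. A channel with two identical particles

Let $K=2$ and $\mathcal X_1=\mathcal X_2=[q]$ with $q\ge3$. Let $\{|a\rangle\}$ and $\{|\hat b\rangle\}$ be the standard and Fourier bases of $\mathbb C^q$. The output for the inputs $(a,b)$ is the antisymmetric pure state
$$|\chi_{a,b}\rangle:=\frac{|a\rangle|\hat b\rangle-|\hat b\rangle|a\rangle}{\sqrt{2(1-1/q)}}. \tag{8}$$

**Theorem 5.** The channel (8) has the regions
$$\mathcal L_{\rm sep}=\Big\{(R_1,R_2)\,\Big|\,0\le R_1,R_2\le\log\frac q2\Big\}, \tag{9}$$
$$\mathcal L_{\rm jnt}=\mathcal L_{\rm sep}\cap\Big\{(R_1,R_2)\,\Big|\,R_1+R_2\le\log\frac{q^2}{q+2}\Big\}. \tag{10}$$
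Every interior point of (10) is attained with lists of size two.

For $q=3$, the outputs lie in a three-dimensional space, and the two maximum sum rates are $\log\frac94$ and $\log\frac95$. The ratio of the maximum sum rates tends to $2$ as $q\to\infty$. The vectors (8) are equiangular, and frames with these parameters are known; see [17].

## V. Proof of Theorem 4

### A. Encoder and decoder

Put $\Delta_i:=1-(R_i+1)/L_i$, so that $\Delta_i>4\delta$. A Hamming ball of radius $n\Delta_i$ in $[q_i]^n$ has at most $2^nq_i^{n\Delta_i}$ elements. Hence the greedy construction gives $\lceil e^{nR_i}\rceil$ codewords with pairwise distance at least $n\Delta_i$. Sender $i$ uses this code.

Given $\lambda$, choose sequences $\mathbf S=(S_1,\dots,S_n)$ whose types tend to $\lambda$, and put $H_i:=\{t\mid i\in S_t\}$. At position $t$, the receiver measures $y$ and applies the test $|f_{S_t}\rangle\langle f_{S_t}|$ to the flag. It outputs the message of Sender $i$ whose codeword agrees with the received symbols of that sender in at least $(1-2\delta)n$ passed positions. If there is no such message, it outputs $?$. Since $\Delta_i>4\delta$, there is at most one.

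### B. Error evaluation

Each position passes and has $y=x$ with probability at least $(1-\delta)^2>1-2\delta$. By the law of large numbers, the total error probability tends to zero.

Among the terms of (4), only the term $S=S_t$ can pass at position $t$. Thus every symbol $a$ other than the one sent by Sender $i$ satisfies
$$\Pr\{\text{position $t$ passes and }y_i=a\}\le\begin{cases}\tau/q_i&t\in H_i,\\ 1/q_i&t\notin H_i.\end{cases} \tag{11}$$

Put $\Delta':=\Delta_i-2\delta$. An undetected error of Sender $i$ requires a set $G$ of at least $(1-2\delta)n$ passed positions on which the received word equals a wrong codeword. Let $F\subset G$ be the set of positions in $G$ where this codeword differs from the transmitted one. Distinct codewords differ in at least $n\Delta'$ positions of $G$. Hence $|F|\ge n\Delta'$, and by the Singleton bound at most $q_i^{|F|-n\Delta'+1}$ codewords belong to a given pair $(G,F)$. By (11), each of them contributes a probability of at most $q_i^{-|F|}\tau^{|F\cap H_i|}$.

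There are at most $3^n$ pairs $(G,F)$, so the undetected error probability is at most
$$3^n\,q_i^{1-n\Delta'}\,\tau^{[|H_i|+n\Delta'-n]_+}. \tag{12}$$
Since $1+\log3<3$, we obtain (6). If $D=\infty$ and the bracket in (6) is positive, then (12) is zero for all large $n$.

### C. Converse part

Let $\kappa\in(0,1]$ be the smallest eigenvalue of $\sum_S|v_S\rangle\langle v_S|$, and put $C:=2^K|\mathcal S|/\kappa$. Since $N_S(x|x)\ge2^{-K}$, we have $CV_x\ge|x\rangle\langle x|\otimes I$. Therefore,
$$\delta V_x\le W_x\le CV_x. \tag{13}$$
The constants in (13) do not depend on the alphabet sizes or on $D$. This allows us to compare $W$ with a classical channel that outputs $(y,S)$.

Consider a sequence of joint codes achieving $(R,E)$. We have $R_i\le L_i$, because the probability of decoding $m_i$ correctly is at most $q_i^n/M_i$. For each $i$ with $R_i>0$, put
$$k_i:=\lfloor n[R_i-1]_+/L_i\rfloor\le n.$$

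We call $m_i$ *exposed* if some set of $k_i$ positions distinguishes its codeword from the codewords of all other messages of Sender $i$. Such a set is a witness set in the sense of [18]. At most $2^nq_i^{k_i}$ messages are exposed, which is $o(M_i)$ when $R_i>1$. When $0<R_i\le1$, we have $k_i=0$, and no message is exposed once $M_i\ge2$. Hence the set $\mathcal G$ of message tuples without an exposed entry has probability tending to one.

Let $\Pi_m$ be the POVM element of the outcome $m$. Put $M:=\prod_iM_i$ and
$$p(m|\mathbf y,\mathbf S):=\langle\mathbf y,v_{\mathbf S}|\Pi_m|\mathbf y,v_{\mathbf S}\rangle,$$
where $|v_{\mathbf S}\rangle:=\bigotimes_t|v_{S_t}\rangle$. We write $N_{\mathbf S}$ for the product of the channels $N_{S_t}$. For large $n$, we have $M^{-1}\sum_{m\in\mathcal G}\operatorname{Tr}W^{(n)}_{\psi(m)}\Pi_m\ge1/2$. We apply the upper bound in (13) and split the resulting sum according to the type of $\mathbf S$. Some type $\lambda_n$, with type class $T_n$, then satisfies
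$$\frac1{M|\mathcal S|^n}\sum_{m\in\mathcal G}\sum_{\mathbf S\in T_n}\sum_{\mathbf y}N_{\mathbf S}(\mathbf y|\psi(m))\,p(m|\mathbf y,\mathbf S)\ge\frac{C^{-n}}{2(n+1)^{|\mathcal S|}}. \tag{14}$$

Fix $i$ with $R_i>0$, $m\in\mathcal G$ and $\mathbf S\in T_n$. The set $H_i=\{t\mid i\in S_t\}$ has $n\alpha_i(\lambda_n)$ elements. Choose a set $J$ of $k_i$ positions that contains $H_i$ or is contained in it. Since $m_i$ is not exposed, the codeword of another message of Sender $i$ agrees with $\psi_i(m_i)$ on $J$. Let $m^*=m^*(m,\mathbf S)$ be the tuple obtained by replacing $m_i$ with that message.

The two codewords differ in at most $n-k_i$ positions, of which at most $[n\alpha_i(\lambda_n)-k_i]_+$ lie in $H_i$. Every transition probability for the symbol of Sender $i$ is at least $1/(2q_i)$ outside $H_i$ and at least $\tau/(2q_i)$ inside $H_i$. Thus, for all $\mathbf y$,
$$N_{\mathbf S}(\mathbf y|\psi(m^*))\ge b_nN_{\mathbf S}(\mathbf y|\psi(m)),\qquad b_n:=(2q_i)^{-(n-k_i)}\tau^{[n\alpha_i(\lambda_n)-k_i]_+}. \tag{15}$$
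The undetected error probability of Sender $i$ is therefore at least
$$\begin{aligned}\frac1M\sum_m\sum_{m':\,m_i'\ne m_i}\operatorname{Tr}W^{(n)}_{\psi(m')}\Pi_m&\overset{(a)}\ge\frac{\delta^n}{M|\mathcal S|^n}\sum_{m\in\mathcal G}\sum_{\mathbf S\in T_n}\sum_{\mathbf y}N_{\mathbf S}(\mathbf y|\psi(m^*))\,p(m|\mathbf y,\mathbf S)\\&\overset{(b)}\ge\frac{(\delta/C)^n\,b_n}{2(n+1)^{|\mathcal S|}}.\end{aligned} \tag{16}$$
Step (a) uses the lower bound in (13) and keeps only the term $m'=m^*(m,\mathbf S)$. Step (b) combines (14) and (15).

The type $\lambda_n$ does not depend on $i$. Pass to a subsequence on which it converges to some $\lambda$. For $D<\infty$, the exponent of (16) gives (7) with $c_0:=1+\log(2C/\delta)$.

For $D=\infty$, there is nothing to prove unless the bracket in (7) is zero. In that case $\alpha_i(\lambda)<[R_i-1]_+/L_i$, so the power of $\tau$ in $b_n$ equals one for all large $n$ in the subsequence. Then (16) again gives (7). ∎

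## VI. Proofs of Theorems 1 and 2

### A. Direct part of Theorem 1

We divide the $n$ channel uses into blocks of length $\lfloor\lambda(S)n\rfloor$, one for each $S$ with $\lambda(S)>0$. In each block we use a code from the sequence achieving $(R,\infty)$. Let $\mathcal U_{i,S}$ be the message set of Sender $i$ in block $S$.

In block $S$, the receiver applies all POVMs of this code one after another, using their square roots as measurement operators and starting with the POVM for $S$. It takes the estimate for Sender $i$ from the first POVM that provides one. The gentle operator lemma [3], [4] states that
$$\|\rho-\sqrt\Pi\rho\sqrt\Pi\|_1\le2\sqrt{\operatorname{Tr}\rho(I-\Pi)}$$
for a state $\rho$ and $0\le\Pi\le I$. By the triangle inequality and the concavity of the square root, all estimates are correct with probability tending to one when the block messages are uniform. Moreover, for $i\in S$ the estimate is either correct or erased, because the first POVM acts on the undisturbed state.

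Sender $i$ maps each of $M_i':=\lceil e^{nR_i'}\rceil$ messages to an independent uniform element of $\prod_S\mathcal U_{i,S}$. Over this random choice, the transmitted block messages are uniform, and all other outer codewords are independent of the estimates. A sender with $R_i'=0$ has one message and needs no decoding. For the others we use two rules.

- If $R_i'<\alpha_i(\lambda)R_i$, the receiver outputs the unique message that matches the estimates in all blocks $S\ni i$. It erases if one of these estimates is erased or the match is not unique. Without an erased estimate the true message always matches, so no undetected error occurs. Another message matches with probability at most $M_i'/\prod_{S\ni i}|\mathcal U_{i,S}|$, which tends to zero.
- Otherwise, the receiver applies the same rule to all blocks. A wrong message matches with probability at most $M_i'/\prod_S|\mathcal U_{i,S}|=e^{-n(R_i-R_i')+o(n)}$, and $R_i-R_i'>E_i'$.

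By Markov's inequality, some choice of the outer codes keeps the total error probability and all $K$ undetected error probabilities within $K+2$ times their expectations. ∎

### B. Converse part of Theorem 1

We use the channel (5) with $D=\infty$ and $q_i=\lceil e^{uR_i/(1-5\delta)}\rceil$. For fixed $\delta$ and large $u$, we have $uR_i+3<(1-4\delta)L_i$. Apply Theorem 4(i) with $\lambda$ concentrated on one set $S$. For $i\in S$, the bracket in (6) is positive, so $E_i=\infty$. The encoders do not depend on $S$. Hence $(uR,\infty)$ is $\mathcal S$-achievable.

Suppose that $(uR',uE')$ were jointly achievable for all these channels. By (7), each of them has a distribution $\lambda$ such that every $i$ with $R_i'>0$ satisfies
$$uR_i'<\alpha_i(\lambda)L_i+2\qquad\text{or}\qquad u(R_i'+E_i')\le L_i+c_0.$$
Divide by $u$, let $u\to\infty$, and then let $\delta\to0$. In both limits, use a subsequence on which $\lambda$ converges and the valid alternative for each $i$ is fixed. We obtain (2) with $\le$ in place of $<$, contrary to the assumption. ∎

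*Proof of Corollary 1.* For the cover by singletons, $(\alpha_i(\lambda))_i$ is an arbitrary probability vector. Sufficiency follows from Theorem 1(i) by taking closures.

If $\sum_ir_i>1$, choose $\theta<1$ with $\theta\sum_ir_i>1$. Apply Theorem 1(ii) with $R=(1,\dots,1)$, $R'=\theta r$ and $E'=\infty$. On the resulting channel, $uR\in\mathcal E_{\rm sep}$ and $(u\theta r,\infty)$ is not jointly achievable. Achievability is preserved when rates are decreased, by passing to random subcodes. Hence $ur\notin\mathcal E_{\rm jnt}$. ∎

### C. Proof of Theorem 2

We use the channel (5) with the cover by singletons, $\delta=\varepsilon/8$, and $q_i=q$, where $L:=\log q\ge8/\varepsilon$. Choose a finite $D>4(L+c_0)/\varepsilon$, and put $E_0:=D(1/K+\varepsilon/2)$.

The rates $R_i=(1-1/K-\varepsilon)L$ satisfy the assumption of Theorem 4(i). With $\lambda$ concentrated on $\{i\}$, the exponent (6) is at least $D(1/K+3\varepsilon/4-1/L)\ge E_0$. This proves separate achievability.

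Every $\lambda$ has an index $i$ with $\alpha_i(\lambda)\le1/K$. If all rates of a jointly achievable pair are positive, (7) gives $E_i\le L+c_0+D(1/K+\varepsilon/4)<E_0$ for this index. ∎

## VII. Preparation for list decoding

### A. Diagonal dominance

The first lemma is a block version of the construction in [14, Theorem 2], which rests on [19].

**Lemma 1.** Let $\{G_u\}$ be a finite family of projections on a finite-dimensional space. Assume that operators $X_{uv}=X_{vu}^\dagger$, $u\ne v$, satisfy
$$G_uX_{uv}G_v=G_uG_v,\qquad\sum_{v\ne u}(X_{uv}X_{uv}^\dagger)^{1/2}\le I. \tag{17}$$
Then there is a POVM $\{\Pi_e\}$, indexed by sets $e$ of at most two indices, such that $\Pi_eG_u=0$ whenever $u\notin e$.

*Proof.* Let $\Phi$ map $(\xi_u)_u\in\bigoplus_u\operatorname{ran}G_u$ to $\sum_u\xi_u$. The blocks of $\Phi^\dagger\Phi$ are $G_uG_v$. For $X=X_{uv}$, the singular value decomposition shows that
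$$\begin{pmatrix}(XX^\dagger)^{1/2}&X\\X^\dagger&(X^\dagger X)^{1/2}\end{pmatrix}\ge0.$$
Let $Z_{\{u,v\}}$ be its compression to $\operatorname{ran}G_u\oplus\operatorname{ran}G_v$. Let $Z_{\{u\}}$ be the compression of $I-\sum_{v\ne u}(X_{uv}X_{uv}^\dagger)^{1/2}$ to $\operatorname{ran}G_u$. We extend these operators by zero to the whole direct sum. By (17), $Z_e\ge0$ and $\sum_eZ_e=\Phi^\dagger\Phi$.

With the pseudo-inverse $\Phi^+$, define $\Pi_e:=(\Phi^+)^\dagger Z_e\Phi^+$ and $\Pi_\emptyset:=I-\Phi\Phi^+$. These operators form a POVM, and $\Pi_\emptyset$ annihilates every $G_u$. For nonempty $e$, the relation $0\le Z_e\le\Phi^\dagger\Phi$ gives $\Phi^\dagger\Pi_e\Phi=Z_e$. Thus $G_u\Pi_eG_u=0$ for $u\notin e$, which implies $\Pi_eG_u=0$. ∎

### B. An operator packing lemma

We use the matrix Chernoff bound [20, Theorem 5.1.1 with $\theta=1$]. It states that independent random $d\times d$ matrices with $0\le Y_j\le\beta I$ satisfy
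$$\mathbb E\Big\|\sum_jY_j\Big\|\le(e-1)\Big\|\sum_j\mathbb EY_j\Big\|+\beta\log d. \tag{18}$$

**Lemma 2.** Let $\{c_j\}$ be a finite family of independent random elements of a finite set $\Omega$. Let $\pi_j\ge0$ satisfy $\sum_j\pi_j\le1$. Let $h$ map $\Omega^b$ to $d\times d$ matrices with $0\le h\le I$. Assume that
$$\mathbb Eh\le\Big(\prod_{j\in U}\pi_j\Big)I \tag{19}$$
whenever some arguments of $h$ are replaced by the $c_j$ with distinct indices $j\in U$, and the other arguments are fixed arbitrarily. Then
$$\mathbb E\Big\|\sum_{j_1,\dots,j_b\text{ distinct}}h(c_{j_1},\dots,c_{j_b})\Big\|\le b^bg^b,\qquad g:=2+\log(d|\Omega|^b). \tag{20}$$

*Proof.* We use the standard decoupling by a random partition. Assign each index independently and uniformly to one of $b$ classes $\mathcal J_1,\dots,\mathcal J_b$. The sum in (20) equals $b^b$ times the average, over partitions, of the sum restricted to $j_l\in\mathcal J_l$ for all $l$. It suffices to bound the expected norm of the restricted sum by $g^b$ for a fixed partition.

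We use induction on $b$. The case $b=0$ is $h\le I$. For $b\ge1$, define two functions of $b-1$ arguments by
$$h_1:=\sum_{j\in\mathcal J_b}\mathbb E\,h(\,\cdot\,,c_j),\qquad h_2:=\bigoplus_{z\in\Omega}h(\,\cdot\,,z).$$
Both satisfy the assumptions for the indices outside $\mathcal J_b$, with dimensions $d$ and $d|\Omega|$. Hence their restricted sums $\Sigma_1$ and $\Sigma_2$ have expected norms at most $g^{b-1}$.

Now condition on all $c_j$ with $j\notin\mathcal J_b$. The restricted sum of $h$ becomes a sum of independent positive semidefinite terms indexed by $\mathcal J_b$. Its mean is $\Sigma_1$, and each term has norm at most $\|\Sigma_2\|$. Applying (18) and removing the conditioning, we obtain the bound $(2+\log d)g^{b-1}\le g^b$. ∎

## VIII. Proof of Theorem 5

Put $\gamma:=1/(q-1)$. From (8),
$$\langle\chi_{a,b}|\chi_{a',b'}\rangle=\frac{\delta_{aa'}\delta_{bb'}-\langle a|\hat b'\rangle\langle\hat b|a'\rangle}{1-1/q}.$$
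Thus any two distinct input pairs have an overlap of modulus $\gamma$. We use the numbers
$$g_1:=\gamma+\frac{1-\gamma}q=\frac2q,\qquad g_2:=\gamma+\frac{1-\gamma}{q^2}=\frac{q+2}{q^2}.$$

### A. Converse part

We follow [14, Theorem 6]. Suppose that $M$ output vectors $|\chi_m\rangle$ of length $n$ are decoded with zero error and list size $\ell$. Let $p(e|m)$ be the distribution of the outcome. Then
$$\sum_{m,m'}|\langle\chi_m|\chi_{m'}\rangle|\le\sum_e\Big(\sum_m\sqrt{p(e|m)}\Big)^2\le\ell M. \tag{21}$$
Both steps use the Cauchy–Schwarz inequality. The second also uses that $p(e|m)>0$ for at most $\ell$ values of $m$.

Let $O$ be the all-ones matrix of order $q^2$. Since $O\le q^2I$, the matrix $(1-\gamma)I+\gamma O$ of absolute overlaps dominates $g_2O$ in the semidefinite order. Taking tensor powers shows that the left side of (21) is at least $M^2g_2^n$. For joint decoding we obtain $M_1M_2\le\ell g_2^{-n}$.

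When the message of the other sender is fixed, the same argument applies with matrices of order $q$. It gives $M_i\le\ell g_1^{-n}$ for both kinds of decoding.

### B. Direct part for separate decoding

Measuring both particles in the standard basis gives a pair of symbols that contains $a$. After $n$ uses, the codeword of Sender 1 is known to lie in a product of $n$ pairs. There are at most $q^{2n}$ such products.

As in [12], draw $M_1$ codewords independently and uniformly. The probability that some product contains $\ell$ of them is at most $q^{2n}(M_1g_1^n)^\ell$. If $R_1<\log(q/2)$, this tends to zero for a sufficiently large constant $\ell$. The Fourier basis gives the same result for Sender 2. This proves (9).

### C. Direct part for joint decoding

Take an interior point of (10), and put $M_i:=\lceil e^{nR_i}\rceil$. Let $J\subset[n]$ contain each position independently with probability $1-\gamma$. Then $\mathbb E_Jq^{-|J|}=g_1^n$ and $\mathbb E_Jq^{-2|J|}=g_2^n$.

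The absolute overlap of two output vectors is the probability that their inputs agree on $J$. Let $\nu_i(m_i,J)$ count the other messages of Sender $i$ whose codewords agree with $\psi_i(m_i)$ on $J$. Then
$$\sum_{m'\ne m}|\langle\chi_m|\chi_{m'}\rangle|=\mathbb E_J\,\nu_2(m_2,J)+\mathbb E_J\big[\nu_1(m_1,J)(1+\nu_2(m_2,J))\big]. \tag{22}$$

First draw $2M_2$ independent uniform codewords for Sender 2. The number $Z$ of codewords with a given restriction to a given set $J$ satisfies $\mathbb Ee^Z\le\exp(4M_2q^{-|J|})$. There are $(q+1)^n$ pairs of a set and a restriction. By Markov's inequality and the union bound, with probability tending to one,
$$\nu_2(m_2,J)\le B(J):=4M_2q^{-|J|}+n\log(q+2)\quad\text{for all }m_2\text{ and }J.$$
The first term of (22) has mean at most $2M_2g_1^n$, which tends to zero. Hence we can keep $M_2$ codewords for which this term is at most $1/2$ and $\nu_2\le B$ holds.

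Next draw $2M_1$ independent uniform codewords for Sender 1. The second term of (22) is at most $\mathbb E_J[\nu_1(m_1,J)(1+B(J))]$. This bound does not depend on $m_2$, and its mean is at most
$$2M_1\big(1+n\log(q+2)\big)g_1^n+8M_1M_2g_2^n,$$
which tends to zero. We keep $M_1$ codewords for which the bound is at most $1/2$.

Now (22) is at most one for every $m$. Lemma 1 with $G_m=|\chi_m\rangle\langle\chi_m|$ and $X_{mm'}=G_mG_{m'}$ gives a joint list decoder of size two. ∎

## IX. Proof of Theorem 3

### A. Converse part and reduction to half rates

Let Senders $i$ and $j$ use the channel (8), and give the other senders one-letter alphabets. The inclusion in Theorem 3 implies $(r_i+r_j)\log(q/2)\le\log(q^2/(q+2))$. Letting $q\to\infty$ gives $r_i+r_j\le1$.

For the direct part, it suffices to prove $\frac12\mathcal L_{\rm sep}\subset\mathcal L_{\rm jnt}$. This inclusion covers every $r$ with entries at most $1/2$. Suppose instead that $r_1>1/2$, say, so that all other entries are at most $1-r_1$. We use the half-rate code for a fraction $2(1-r_1)$ of the time. For the remaining fraction $2r_1-1$, we fix the other messages and use the separate decoder of Sender 1. Then Sender 1 keeps the fraction $r_1$, and the others keep $1-r_1$.

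### B. Encoder

Let $R$ be attained with separate list decoding. Fix one code of the sequence, with length $n_0$, message sizes $q_i$ and list size $\ell_0$. We use it as an inner code. A sender with $R_i=0$ always sends one fixed message and is omitted below. For large $n_0$, the remaining senders have $p_i:=\ell_0/q_i<1$.

Let $\mathcal A$ be the disjoint union of the inner message sets. For an inner message $a$ of Sender $i$, sum the elements of the $i$-th POVM over all lists containing $a$. Let $Q_a$ be the projection onto the eigenspace of this sum with eigenvalue one. By the zero-error condition, the output is supported in $\operatorname{ran}Q_a$ whenever $a$ is sent. Since each list has at most $\ell_0$ elements, a uniform inner message $a$ of Sender $i$ satisfies
$$\mathbb EQ_a\le p_iI. \tag{23}$$

Fix $0<s<1/2$ and $0<\rho_i<-s\log p_i$. We will use $n$ inner blocks to send $\lceil e^{n\rho_i}\rceil$ messages of each Sender $i$, with a joint list size independent of $n$. This suffices, because $\rho_i/n_0$ can be made arbitrarily close to $R_i/2$.

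Choose $\eta>0$ with $\rho_i+s\log p_i<-\eta$ for all $i$. Put $d:=(\dim\mathcal H_Y)^{n_0}$, and fix an integer $\ell$ with $\ell\eta>\log d$. From now on, only $n$ grows.

Let $j$ run over the disjoint union of the outer message sets. For each $j$, draw a codeword $c_j\in\Omega:=\mathcal A^n$. All letters are independent and uniform on the inner message set of the corresponding sender $i(j)$.

The subspaces belonging to different codewords may intersect, so Lemma 1 cannot be applied to them directly. We first define approximate intersections. For $z=(z_1,\dots,z_b)\in\Omega^b$, let $P_t(z)$ be the projection onto $\bigcap_l\operatorname{ran}Q_{z_l(t)}$. For $F\subset[n]$ and $1\le b\le2\ell$, put
$$P^F(z):=\bigotimes_{t\in F}(I-P_t(z))\otimes\bigotimes_{t\notin F}P_t(z),\qquad\Gamma(z):=\sum_{|F|\le w_b}P^F(z),\qquad w_b:=(\log n)^{2b}. \tag{24}$$
The $P^F(z)$ are mutually orthogonal projections with sum $I$, so $\Gamma(z)$ is a projection. For a nonempty set $A$ of outer messages, we write $P_t(A)$, $P^F(A)$ and $\Gamma_A$ for these operators at $z=(c_j)_{j\in A}$.

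**Lemma 3.** There is a constant $C_1$ such that, for all large $n$, some choice of the codewords satisfies
$$\Gamma_A=0\qquad\text{for }\ell<|A|\le2\ell, \tag{25}$$
$$\sum_{1\le|B|\le\ell}(\Gamma_A\Gamma_B\Gamma_A)^s\le C_1n^\ell I\qquad\text{for }1\le|A|\le\ell. \tag{26}$$

*Proof.* Replace some entries of $z$ by the codewords $c_j$ with distinct indices $j$ in a nonempty set $U$, and fix the other entries. Let $Y$ be the product of the projections $Q_{c_j(t)}$, $j\in U$, in any order. Then $P_t=YP_tY^\dagger\le YY^\dagger$. Averaging from the innermost factor outward and using (23), we obtain $\mathbb EP_t\le\prod_{j\in U}p_{i(j)}I$.

The positions are independent, and the sum in (24) has at most $(n+1)^{w_{2\ell}}$ terms. Hence
$$\mathbb E\,\Gamma(z)\le\Big(\prod_{j\in U}\theta_j\Big)I,\qquad\theta_j:=(n+1)^{w_{2\ell}}\,p_{i(j)}^{\,n-w_{2\ell}}. \tag{27}$$
By the choice of $\eta$, for large $n$ we have $\sum_j\theta_j\le\sum_j\theta_j^s\le e^{-n\eta}$. It follows that
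$$\sum_{\ell<|A|\le2\ell}\mathbb E\operatorname{Tr}\Gamma_A\le\ell d^ne^{-n\eta\ell}\to0.$$
A nonzero projection has trace at least one, so (25) holds with probability tending to one.

For $1\le b\le\ell$ and $z\in\Omega^b$, define
$$h(z):=\bigoplus_{z'}\big(\Gamma(z')\Gamma(z)\Gamma(z')\big)^s,$$
where $z'$ runs over all of $\Omega\cup\Omega^2\cup\dots\cup\Omega^\ell$. The dimension of $h$ is $e^{O(n)}$, and $0\le h\le I$. The function $x\mapsto x^s$ is operator concave and operator monotone. Thus (27) implies (19) with $\pi_j=\theta_j^s$. Lemma 2, summed over $b$, and Markov's inequality show that (26) holds with probability at least $1/2$ for a suitable $C_1$. ∎

We fix codewords satisfying Lemma 3.

### C. Decoder

If $A\subset B$, then $P_t(B)\le P_t(A)$ for every $t$. Hence $\Gamma_A$ commutes with every $P^F(B)$ and with $\Gamma_B$. For $1\le|A|\le\ell$, let $\Lambda_A$ be the support projection of $\sum_{B\supsetneq A,\,|B|\le2\ell}\Gamma_B$. It commutes with $\Gamma_A$, so
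$$G_A:=\Gamma_A(I-\Lambda_A)$$
is a projection. We have $\operatorname{ran}\Gamma_A\subset\operatorname{ran}G_A+\operatorname{ran}\Lambda_A$. Downward induction on $|A|$, starting from (25), gives
$$\operatorname{ran}\Gamma_A\subset\sum_{B\supseteq A,\ |B|\le\ell}\operatorname{ran}G_B. \tag{28}$$

We verify (17) for the family $\{G_A\}$. If one of $A,B$ strictly contains the other, then $G_AG_B=0$, and we put $X_{AB}:=0$. If neither contains the other, we put
$$X_{AB}:=\Gamma_A(I-\Gamma_{A\cup B})\Gamma_B.$$
Since $\Gamma_{A\cup B}G_B=0$, we have $G_AX_{AB}G_B=G_AG_B$. Since $\Gamma_{A\cup B}$ commutes with $\Gamma_B$, we also have
$$X_{AB}X_{AB}^\dagger\le\Gamma_A\Gamma_B\Gamma_A. \tag{29}$$

Next we bound $\|X_{AB}\|$. For projections $P,P'$ on a finite-dimensional space, let $P\wedge P'$ project onto the intersection of their ranges. Then $\|(I-P\wedge P')PP'\|<1$. The ranges of the $Q_a$ have only finitely many intersections. Hence one constant $\gamma_0\in(0,1)$, independent of $n$, bounds this norm for all pairs $P_t(A),P_t(B)$.

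Put $w:=w_{\max(|A|,|B|)}\ge1$. The set $A\cup B$ is strictly larger than both $A$ and $B$, so $w_{|A\cup B|}\ge w(\log n)^2$. The operator $X_{AB}$ is the orthogonal direct sum of the operators $P^F(A\cup B)\Gamma_A\Gamma_B$ with $|F|>w_{|A\cup B|}$. Each of them is a sum of at most $(n+1)^{2w}$ terms
$$P^F(A\cup B)\,P^{F'}(A)\,P^{F''}(B),\qquad|F'|,|F''|\le w.$$
Such a term is a tensor product of contractions. Its factor at each $t\in F\setminus(F'\cup F'')$ has norm at most $\gamma_0$. Therefore, for large $n$,
$$\|X_{AB}\|\le\xi_n^{\,w}\le\xi_n,\qquad\xi_n:=(n+1)^2\gamma_0^{(\log n)^2-2}. \tag{30}$$
For large $n$, we obtain
$$\sum_{B\ne A}(X_{AB}X_{AB}^\dagger)^{1/2}\overset{(a)}\le\xi_n^{1-2s}\sum_{B\ne A}(X_{AB}X_{AB}^\dagger)^s\overset{(b)}\le\xi_n^{1-2s}C_1n^\ell I\overset{(c)}\le I. \tag{31}$$
Step (a) uses (30). Step (b) uses (29), operator monotonicity and (26). Step (c) holds because $s<1/2$ and $\xi_n$ decreases faster than every power of $1/n$.

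The receiver applies the POVM $\{\Pi_e\}$ that Lemma 1 gives for $\{G_A\}$. An outcome $e$ consists of at most two sets $A$. Let $U_e$ be their union, which has at most $2\ell$ elements. The receiver lists all message tuples whose entries lie in $U_e$.

### D. Error evaluation

Suppose that $j$ is one of the transmitted outer messages. The output state is supported in the range of $\bigotimes_tQ_{c_j(t)}\le\Gamma_{\{j\}}$. If $j\notin U_e$, then $\Pi_eG_B=0$ for every $B$ containing $j$. By (28), this implies $\Pi_e\Gamma_{\{j\}}=0$, so the outcome $e$ has probability zero.

Thus $U_e$ contains every transmitted message with probability one. The joint list has size at most $(2\ell)^K$, which does not depend on $n$. This proves $\frac12\mathcal L_{\rm sep}\subset\mathcal L_{\rm jnt}$ and completes the proof of Theorem 3. ∎

## X. Conclusions

We have determined the worst-case rate loss in passing from separate to joint decoding on a $K$-sender c-q MAC. Under the ordinary criterion there is no loss, as shown in [1] for two senders. With zero-error lists of subexponential size, the loss factor is exactly $2$. With erasures and no undetected error, it is exactly $K$, even though each separate decoder succeeds with probability tending to one. Hence the method of [1] cannot be extended to these criteria at unchanged rates.

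Our examples approach the factors $2$ and $K$ as the alphabets grow, and the optimal factors for fixed alphabet sizes remain open. Also, Theorem 1 starts from codes with no undetected error. When the separate code has finite exponents, Theorems 2 and 4 limit the possible conversions, but we have not characterized the best one.

## Appendix A. Conversion under the ordinary criterion

Let $K=2$, and let the separate decoders $\{\Pi^1_j\}$ and $\{\Pi^2_k\}$ have average error probabilities $\epsilon_1$ and $\epsilon_2$. The joint decoder of [1] is $\{(\Pi^2_k)^{1/2}\Pi^1_j(\Pi^2_k)^{1/2}\}$, and its error probability $\epsilon$ is bounded there by $\epsilon_1+\epsilon_2+2\sqrt{\epsilon_2}$. Write $\rho_{jk}$ for the output states. The triangle inequality and $(I-\sqrt\Pi)^2\le I-\Pi$ give
$$\epsilon=\epsilon_2+\mathbb E_{j,k}\big\|(I-\Pi^1_j)^{1/2}(\Pi^2_k)^{1/2}\rho_{jk}^{1/2}\big\|_2^2\le\epsilon_1+2\sqrt{\epsilon_1\epsilon_2}+2\epsilon_2. \tag{32}$$
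This is a form of the known quantum union bound [6]. We show that its cross term is optimal among all joint decoders, including those that are not sequential.

**Proposition 1.** For every $c<2$ and $C>0$, there is a code of length one with separate decoding such that every joint decoder for the same encoders satisfies $\epsilon>\epsilon_1+c\sqrt{\epsilon_1\epsilon_2}+C\epsilon_2$.

*Proof.* Let $M\ge2$ and $0<\eta<M^{-1/2}$. The messages $a\in[M]$ and $b\in\{0,1\}$ are sent without coding. Put $|u\rangle:=M^{-1/2}\sum_a|a\rangle$ and $P:=|u\rangle\langle u|$, and define
$$|\zeta_{a,b}\rangle:=(I-P)|a\rangle\otimes|b\rangle+\frac\eta{\sqrt M}|u\rangle\otimes|1-b\rangle,$$
$$zW_{a,b}:=|\zeta_{a,b}\rangle\langle\zeta_{a,b}|+M^{-2}P\otimes|b\rangle\langle b|,$$
where $z:=1-1/M+\eta^2/M+M^{-2}$.

The second decoder measures the qubit. The first decoder flips the qubit on the range of $P\otimes I$ and then measures the basis $\{|a\rangle\}$. Their error probabilities are given by
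$$z\epsilon_2=\frac{\eta^2}M,\qquad z\epsilon_1=\frac{M-1}{M^2}\Big((1-\eta)^2+\frac1M\Big).$$

Put $\mu:=(1-1/M)/(1-M\eta^2)$ and $\Lambda:=(\mu(I-P)+M^{-2}P)\otimes I$. Then $\langle\zeta_{a,b}|\Lambda^{-1}|\zeta_{a,b}\rangle=1$. The vector $|u\rangle|b\rangle$ is orthogonal to $|\zeta_{a,b}\rangle$ and is an eigenvector of $\Lambda$ with eigenvalue $M^{-2}$. Hence $zW_{a,b}\le\Lambda$, and every joint decoder succeeds with probability at most $\operatorname{Tr}\Lambda/(2Mz)$. For fixed $M$, the optimal joint error probability therefore satisfies
$$z\epsilon\ge\frac{M-1}{M^2}\Big(1+\frac1M\Big)-O(\eta^2).$$
It follows that
$$\liminf_{\eta\to0}\frac{\epsilon-\epsilon_1-C\epsilon_2}{\sqrt{\epsilon_1\epsilon_2}}\ge2\sqrt{\frac{M-1}{M+1}},$$
which exceeds $c$ for large $M$. ∎
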